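\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\def\mH{\mathcal{H}}
\def\mE{\mathcal{E}}
\def\w{\omega}

\begin{document}
\title{On the Complexity of Binary Samples with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $h$ be a binary function on $[0,B]$. A point is \emph{wide} if $h$ is
constant within distance $\gamma$ of it, and a sample of $\ell$ points is wide
if all its points are. We ask how the complexity of the class of sets of wide
samples changes when each sample is allowed $r-1$ outliers. For $r\le \ell/2$
its VC-dimension is
\[
(d-1)\log_2 r+(d-\tfrac12)\log_2\log_2(2r)+O_d(1),
\]
where $d$ is an explicit integer close to $B/\gamma$. In the same range its
growth function on $n$ samples has order
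$\sum_i\min\{\binom ni,(rn)^{d-1}\}$ for every $n$. For even $d$ we obtain
equally precise estimates for all $r\le \ell$. The proof also shows that the
least number of chains needed to write every subset of an $n$-set as a union
of $d$ of their members has order $2^{n/d}n^{-1+1/(2d)}$.
\end{abstract}

\section{Overview}

Let $X=[0,B]$ and let $\mH$ consist of the functions $h:X\to\{-1,+1\}$ whose
discontinuities are all simple. The \emph{width} of $h$ at $x$ is
\[
\w_h(x)=h(x)\sup\{a\ge0: h(z)=h(x)\text{ whenever }|z-x|\le a\}.
\]
\citet{R} takes the width of a sample $S\subset X$ of size $\ell$ to be the
minimum of $|\w_h|$ on $S$. He associates with $h$ the \emph{hyperset} of all
samples of width at least $\gamma$, and bounds the number of traces of
hypersets on a collection of samples in terms of the total number of points
in the collection.

A single point near a sign change spoils the minimum. It is therefore natural
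to use instead the $r$th smallest value of $|\w_h|$ on $S$, for instance the
median, and to ask what this tolerance costs in complexity. The current paper
answers this question. The VC-dimension is always of order
$(B/\gamma)\log(2r)$, however large the samples are. For fixed $B/\gamma$ we
determine it up to an additive constant, and the growth function up to a
constant factor, apart from one boundary case described below.

The closest earlier work concerns multiple-instance learning, where the label
of a sample is a fixed function of the labels of its $\ell$ points.
\citet{ST} show that a class of VC-dimension $D$ on points induces a class of
VC-dimension $O(D\log(2\ell))$ on samples. For each of the rules considered
here, they also show that some class attains this order. Their construction
for half-spaces, which lists all subsets of an alphabet in one word, gives the
leading term of our lower bound when $r=\ell$. These general bounds do not
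determine the dependence on $r$, the leading constant or the second term.

\section{Introduction}

Logarithms are to base $2$ and $[n]=\{1,\dots,n\}$. We write $f\asymp_d g$ if
$f/g$ lies between two positive constants that depend only on $d$.

Near the ends of $X$ the definition of width has two readings, and we treat
both:
\begin{itemize}
\item[(I)] the interval $[x-a,x+a]$ must lie in $X$;
\item[(II)] $h$ is extended by $h(0)$ on the left and by $h(B)$ on the right,
which is the default adopted in the proof in \citep{R}.
\end{itemize}
Assume throughout that $B>2\gamma$, and put
\[
K=\left\lceil \frac{B}{2\gamma}\right\rceil-1,\qquad
d=\begin{cases}2K&\text{under (I)},\\
\lceil B/\gamma\rceil-1&\text{under (II)}.\end{cases}
\]
Thus $K\ge1$ and $d\in\{2K,2K+1\}$.

Call $x$ \emph{wide} if $|\w_h(x)|\ge\gamma$ and \emph{narrow} otherwise. Let
$\mathbb S_\ell$ be the set of $\ell$-element subsets of $X$. For
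$1\le r\le\ell$ let $\w^{(r)}_S(h)$ be the $r$th smallest of the $\ell$
numbers $|\w_h(x)|$, $x\in S$, and define the hypersets
\[
A^{(r)}_{\gamma,h}=\{S\in\mathbb S_\ell:\w^{(r)}_S(h)\ge\gamma\},
\qquad h\in\mH .
\]
Those of \citep{R} have $r=1$. We use the parameters
\[
s=\ell-r+1,\qquad u=\min\{r,s\},\qquad \Phi=(r/u)^K\,u^{d-1},
\]
and note that $r^K\le\Phi\le r^{d-1}$. A sample belongs to
$A^{(r)}_{\gamma,h}$ exactly when it has fewer than $r$ narrow points, or
equivalently at least $s$ wide points.

The \emph{dichotomy} of $h$ on samples $S_1,\dots,S_n$ is the set
$\{i\in[n]:S_i\in A^{(r)}_{\gamma,h}\}$. The growth function $\Gamma(n)$ is
the largest number of dichotomies on any $n$ samples. Its argument counts
samples, whereas in \citep{R} it counts points. The VC-dimension $V$ is the
largest $n$ with $\Gamma(n)=2^n$.

\section{Main results}

\begin{theorem}\label{th1}
Let $1\le r\le\ell$, and suppose that $d$ is even or that $u\ge\sqrt r$. Then
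for all $n\ge1$,
\begin{equation}\label{growth}
\Gamma(n)\asymp_d\sum_{i=0}^n\min\left\{\binom ni,\ \Phi\, n^{d-1}\right\},
\end{equation}
and
\begin{equation}\label{vc}
V=\log\Phi+(d-\tfrac12)\log\log(2r)+O_d(1).
\end{equation}
\end{theorem}

The hypothesis always holds under (I). Under (II) it holds whenever
$r\le\ell-\sqrt\ell$. The next theorem gives estimates that are uniform in $d$
and treats the remaining case.

\begin{theorem}\label{th2}
(a) For all $1\le r\le\ell$ we have $V=\Theta(d\log(2r))$ with absolute
constants. Moreover $V/\log\Phi\to1$ as $r\to\infty$, uniformly in $B$,
$\gamma$ and $\ell$.

(b) If $d$ is odd and $u<\sqrt r$, then the upper bounds in (\ref{growth}) and
(\ref{vc}) still hold, and
$V\ge\log\Phi+(d-\frac32)\log\log(2r)-O_d(1)$. For $r=\ell$ this lower bound
is sharp up to $O_d(1)$.
\end{theorem}

\begin{remark}
Under either reading, the minimum, the median and the maximum give
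\[
V=\begin{cases}
\Theta(d),& r=1,\\
(d-1)\log\ell+(d-\frac12)\log\log(2\ell)+O_d(1),& r=\lceil\ell/2\rceil,\\
K\log\ell+(2K-\frac12)\log\log(2\ell)+O_d(1),& r=\ell .
\end{cases}
\]
In case (b) we do not determine the order of $\Gamma$, nor the second term of
$V$ when $r<\ell$.
\end{remark}

The lower bounds rest on a result about set systems, for which we need some
notation. A \emph{$(t_1,\dots,t_d)$-system} on a finite set $Y$ consists of
$d$ lists of chains of subsets of $Y$, the $j$th list having $t_j$ chains.
Repetitions are allowed. The system \emph{generates} $A$ if
$A=A_1\cup\dots\cup A_d$, where $A_j$ lies in a chain of the $j$th list. We
may always extend the chains to maximal ones. Let $w_d(n)$ be the least $t$
such that some $(t,\dots,t)$-system generates all subsets of $[n]$.

\begin{theorem}\label{th3}
For every integer $d\ge2$ we have $w_d(n)\asymp_d 2^{n/d}\,n^{-1+1/(2d)}$.
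\end{theorem}

\begin{remark}
A \emph{$d$-base} is a family such that every subset of $[n]$ is a union of at
most $d$ members. The problem of minimizing its cardinality goes back to
Erd\H os (see \citealp{ES}). By Dilworth's theorem, the least possible size
of its largest antichain lies between $w_d(n)$ and $d\,w_d(n)$. The standard
$d$-base, which consists of all subsets of each of $d$ nearly equal parts of
$[n]$, has an antichain of order $2^{n/d}n^{-1/2}$. It is thus far from optimal
for this measure, and would give only $d/2$ in place of $d-\frac12$ in
(\ref{vc}).
\end{remark}

The following operation will be used several times.

\medskip\noindent\textbf{Procedure D}:
\emph{Given a system on $Y$, an index $j$ and an element $y\notin Y$, add to
the $j$th list a copy of each of its chains, with $y$ inserted in every member
of the copy.}

\medskip\noindent
This doubles $t_j$. The new system generates every subset of $Y\cup\{y\}$
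whose intersection with $Y$ was generated before.

\begin{proof}[Proof of Theorem \ref{th3}]
Fix one chain from each list and one member from each of the first $d-1$ of
these chains. The remaining possible unions form a chain, which contains at
most one set of size $\lfloor n/2\rfloor$. Hence
$\binom n{\lfloor n/2\rfloor}\le w_d(n)^d(n+1)^{d-1}$, which is the lower
bound.

For the upper bound we begin with random chains. The computation is akin to
random coding for the resolvability of a multiple-access channel \citep{St},
here the Boolean OR of $d$ inputs.

\begin{claim}\label{random}
There are $c,\eta>0$ and $n_1$, depending only on $d$, with the following
property. Let $n\ge n_1$, and let $T=t_1\cdots t_d$ satisfy $2\le T\le2^n$ and
$t_j\ge T^{1/(4d)}$ for all $j$. Form a $(t_1,\dots,t_d)$-system on $[n]$ from
independent uniformly random maximal chains. Then every $A\subset[n]$ with
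$\bigl||A|-n/2\bigr|\le\eta n$ is generated with probability at least
\[
\frac{\lambda}{\lambda+2},\qquad\text{where }\
\lambda=\frac{c\,T\,n^{d-1}}{\binom n{|A|}}.
\]
\end{claim}

\noindent\emph{Proof}:
To produce a random chain, give each $i\in[n]$ an independent time $\xi_i$
with $\Pr(\xi_i>x)=2^{-x}$, and take the sets $\{i:\xi_i\le x\}$, $x\ge0$.
Almost surely all the times are positive and distinct.

Put $\alpha_j=\log t_j/\log T$, so that $\alpha_j\ge1/(4d)$ and
$\sum_j\alpha_j=1$. Let $0<\delta<1/(4d^2)$ be a constant, to be chosen below
in terms of $d$. Put $\eta=\delta/10$ and $c_0=\delta2^{-d-1}$, and define the
subintervals of $(0,1)$
\[
\Delta_j=[\alpha_j-\delta,\alpha_j+\delta]\quad(j<d),\qquad
\Delta_d=[\alpha_d-d\delta,\alpha_d+d\delta].
\]
Let $\Delta=\Delta_1\times\dots\times\Delta_d$.

Let $\rho$ be one of the $T$ ways to select a chain from each list, and let
$\xi_{j,i}$ be the times of its $j$th chain. For $x\in[0,\infty)^d$ put
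\[
U_\rho(x)=\{i:\xi_{j,i}\le x_j\text{ for some }j\}.
\]
Call $\rho$ \emph{regular} if
\begin{itemize}
\item[(i)] $|U_\rho(x)|/n$ is within $\eta$ of $1-2^{-(x_1+\dots+x_d)}$ for
every $x\in[0,\infty)^d$;
\item[(ii)] for each $j<d$, the set
$Q_j=\{i:\xi_{j,i}\in\Delta_j,\ \xi_{k,i}>1\text{ for all }k\ne j\}$ has at
least $c_0n$ elements.
\end{itemize}
Each $i$ lies in $Q_j$ with probability at least $\delta2^{-d}=2c_0$. By the
multivariate Glivenko--Cantelli theorem and Chebyshev's inequality, $\rho$ is
regular with probability at least $1/2$ once $n_1$ is large. Let $E_\rho$ be
the event that $\rho$ is regular and $A=U_\rho(x)$ for some $x\in\Delta$. Let
$Z$ be the number of these events that occur.

We first bound $\mathbb EZ$. Suppose that $\rho$ is regular, and for each
$j<d$ let $x_j$ be one of the times $\xi_{j,i}$, $i\in Q_j$. As $x_d$ crosses
$\Delta_d$, the sum $x_1+\dots+x_d$ goes from at most $1-\delta$ to at least
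$1+\delta$. By (i), $|U_\rho(x)|$ goes from at most
$(\frac12-\frac\delta4+\eta)n$ to at least $(\frac12+\frac\delta4-\eta)n$. It
moves in unit steps, so it takes the value $|A|$. Different choices of
$x_1,\dots,x_{d-1}$ give different sets, because
$U_\rho(x)\cap Q_j=\{i\in Q_j:\xi_{j,i}\le x_j\}$ for $x\in\Delta$. We thus
obtain at least $(c_0n)^{d-1}$ sets of size $|A|$. By symmetry,
$\Pr(E_\rho)$ depends on $A$ only through its size. Therefore
$\mathbb EZ\ge\lambda$ with $c=c_0^{d-1}/2$.

Next consider a selection $\rho'$ that agrees with $\rho$ exactly in the lists
$j\in J$, where $\emptyset\ne J\ne[d]$. Put
$\sigma=\sum_{j\notin J}\alpha_j$ and $q=2^{-\sigma}$. Then $q$ lies in a
compact subinterval of $(\frac12,1)$ that depends only on $d$. The implied
constants below also depend only on $d$.

Condition on the times of $\rho$, and assume that $\rho$ is regular. By (i),
the set
\[
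F=\{i:\xi_{j,i}\le\max\Delta_j\text{ for some }j\in J\}
\]
has size at most $(1-\frac1{2q}+O(\delta))n$. Hence
$|A\setminus F|\ge(\frac{1-q}{2q}-O(\delta))n$. For $E_{\rho'}$ to occur, the
times $\xi'_{j,i}$, $j\notin J$, of the other chains of $\rho'$ must satisfy
two requirements:
\begin{itemize}
\item each $i\notin A$ has $\xi'_{j,i}>\min\Delta_j$ for all $j\notin J$,
which has probability $q\,2^{O(\delta)}$;
\item each $i\in A\setminus F$ has $\xi'_{j,i}\le\max\Delta_j$ for some
$j\notin J$, which has probability $(1-q)2^{O(\delta)}$.
\end{itemize}
These events are independent for different $i$. The conditional probability of
$E_{\rho'}$ is therefore at most
$q^{n/2}(1-q)^{n(1-q)/(2q)}2^{O(\delta)n}$. For a given $J$ there are at most
$T^\sigma\le q^{-n}$ selections $\rho'$, so their conditional probabilities
sum to at most
\begin{equation}\label{overlap}
\left(\frac{(1-q)^{1-q}}{q^q}\right)^{n/(2q)}2^{O(\delta)n}.
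\end{equation}
The function $q\ln q-(1-q)\ln(1-q)$ vanishes at $\frac12$ and $1$ and is
strictly concave between them, so it is positive there. We may thus choose
$\delta$ so that (\ref{overlap}) is at most $2^{-\kappa n}$ for some
$\kappa=\kappa(d)>0$.

Selections that differ in every list give independent events. For large $n_1$
it follows that
\[
\mathbb EZ^2\le(\mathbb EZ)^2+(1+2^{d-\kappa n})\,\mathbb EZ
\le(\mathbb EZ)^2+2\,\mathbb EZ .
\]
The claim now follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.
\hfill$\square$\medskip

The sets that random chains miss are handled by recursion. We adapt a device
used for covering codes by \citet{CEK} and \citet{KSV}. Here the missed sets
have to be shared evenly among the $d$ lists.

Let $\theta=1-1/(2d)$, let $n$ be large, and put
\[
N=\lfloor n/(2d)\rfloor,\qquad t=\lceil C\,2^{N/d}N^{-\theta}\rceil,
\qquad\text{where } cC^d=14 .
\]
Claim \ref{random} applies to a $(t,\dots,t)$-system on $[N]$, and
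$\lambda\ge14$ because $\binom Ni\le2^N/\sqrt N$. At most $2^N/8$ subsets of
$[N]$ have size outside the range of the claim. Each of the others is missed
with probability at most $1/8$. So there is such a system whose family $\mE$
of missed sets has $|\mE|\le2^N/4$.

Partition $[n]$ into sets $Y_1,\dots,Y_d$ of size $N$ and a set $Y_0$ of size
$n'=n-dN\ge n/2$. For $k\in[d]$ place a copy of this system on $Y_k$, and let
$\mE_k$ be its family of missed sets. Extend the copy to $[n]$ by Procedure D,
doubling each list at most $\lceil(n-N)/d\rceil$ times. Merge the $d$
resulting systems list by list. Each list now has $O_d(2^{n/d}n^{-\theta})$
chains, and we generate every $A$ such that $A\cap Y_k\notin\mE_k$ for some
$k$.

For the remaining sets, take an optimal system on $Y_0$. For each chain
$\mathcal C$ of its $j$th list and each $E\in\mE_j$, add the chain
$\{E\cup G:G\in\mathcal C\}$ to our $j$th list. This generates every $A$ such
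that $A\cap Y_k\in\mE_k$ for all $k$. Hence
\[
w_d(n)\le O_d(2^{n/d}n^{-\theta})+\tfrac14\,2^N w_d(n').
\]
For $f(n)=w_d(n)\,2^{-n/d}n^\theta$ this gives
$f(n)\le O_d(1)+\frac12f(n')$. By induction $f$ is bounded, which proves the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Rescale so that $\gamma=1$. We start with the upper bounds, which do not use
the hypothesis on $d$ and $u$. Vectors are ordered coordinatewise.

\begin{claim}\label{chains}
Let $\tau$ be a positive integer, and let $v_1,\dots,v_m$ range over $m$ given
chains in $\mathbb Z_{\ge0}^n$. Among the sets
$\{i:v_1(i)+\dots+v_m(i)\ge\tau\}$, at most $\tau^{m-1}\binom{n+m-1}{m-1}$
have any given cardinality.
\end{claim}

\noindent\emph{Proof}:
Put $y_0=0$ and $y_j=\min\{\tau,y_{j-1}+v_j\}$, with the minimum taken in each
coordinate. The set in question is $\{i:y_m(i)=\tau\}$. Given $y_{j-1}$, the
vector $y_j$ ranges over a chain, so it is determined by its coordinate sum.
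Hence $y_{m-1}$ is determined by a non-decreasing sequence of $m-1$ integers
in $[0,n\tau]$. The number of such sequences is
$\binom{n\tau+m-1}{m-1}\le\tau^{m-1}\binom{n+m-1}{m-1}$. Given $y_{m-1}$, the
possible sets form a chain, which has at most one member of each cardinality.
\hfill$\square$

\begin{claim}\label{layer}
On any $n$ samples, the number of dichotomies of any given cardinality is at
most $2^{O(d)}\,\Phi\binom{3n+d-1}{d-1}$, with an absolute implied constant.
\end{claim}

\noindent\emph{Proof}:
Consider the maximal open intervals on which $h$ is constant. Each bounded one
$(x,y)$ of length at least $2$ contributes an \emph{inner} component
$[x+1,y-1]$ to the set of wide points. Under (II), if $h$ is not constant,
each of the two unbounded ones may contribute a \emph{boundary} component,
which contains $0$ or $B$. It then occupies a length of at least $1$ in $X$.
Distinct components are at distance at least $2$.

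If there are $k$ inner and $k'$ boundary components, then $2k+k'\le B$. When
equality holds, the set of wide points is determined by which boundary
components are present. We set aside these at most four sets, together with
$\emptyset$ and $X$. In all other cases $1\le2k+k'\le d$, and so $k\le K$. The
\emph{count vector} of an interval $I$ is $(|S_i\cap I|)_{i\in[n]}$.

Suppose first that $r\le s$, so that $\Phi=r^{d-1}$. Mark an integer in each
gap between consecutive components, and mark each of $0$ and $B$ that is
narrow. There are $2^{O(d)}$ possible sets of marks, and we fix one. The
narrow points are then partitioned into $2k+k'$ intervals, each extending in a
fixed direction from a fixed mark. The count vector of each interval ranges
over a chain. Claim \ref{chains} with $\tau=r$, applied to the complements of
the dichotomies, gives the bound.

Suppose now that $s<r$. The union of the samples has at most $n\ell\le2nr$
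points. Fix $k$ and which boundary components are present. For each inner
component, fix also the number of points of the union to its left. These $k$
numbers can be chosen in at most $\binom{2nr+k}k\le r^k\binom{2n+k}k$ ways.
The count vector of each of the $m=k+k'$ components now ranges over a chain,
so Claim \ref{chains} applies with $\tau=s$. It remains to note that
\[
r^ks^{m-1}=(r/s)^ks^{2k+k'-1}\le\Phi,\qquad
\binom{2n+k}k\binom{n+m-1}{m-1}\le\binom{3n+d-1}{d-1}.
\]
\hfill$\square$\medskip

Summing over cardinalities gives the upper bound in (\ref{growth}). For $n=V$,
Claim \ref{layer} with cardinality $\lfloor n/2\rfloor$ gives
\[
2^n=O_d(\Phi\,n^{d-1/2}).
\]
This implies $n=O_d(\log(2r))$, and substituting back gives the upper bound in
(\ref{vc}).

For the lower bounds we describe samples by words over the alphabet $[n]$.
Consider words $W_1,\dots,W_K$ and, if $d$ is odd, one more word $W_0$. Assume
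that each letter occurs exactly $\ell$ times in total. A \emph{cut} consists
of a contiguous subword of each of $W_1,\dots,W_K$ and a prefix of $W_0$, any
of which may be empty. It \emph{selects} the set of letters that occur at
least $s$ times in these pieces together.

\begin{claim}\label{embed}
There are $n$ samples on which every set selected by a cut is a dichotomy.
\end{claim}

\noindent\emph{Proof}:
Put $\varepsilon=(B-d)/(K+1)\in(0,1]$. Let $I_k$ be the open interval of
length $\varepsilon$ whose left end is $1+(k-1)(2+\varepsilon)$ if $d$ is
even, and $k(2+\varepsilon)$ if $d$ is odd. Consecutive intervals are at
distance $2$, and $I_1,\dots,I_K\subset(1,B-1)$. Place the letters of $W_k$,
in order, at distinct points of $I_k$. Let $S_i$ be the set of positions of
the letter $i$.

A cut is described by intervals $[x_k,y_k]\subset I_k$ for $k\ge1$ and, if $d$
is odd, by an interval $[0,y_0]$ with $y_0\in I_0$. Let $h=+1$ on the pairwise
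disjoint intervals $[x_k-1,y_k+1]$ and (for odd $d$) $[0,y_0+1]$, and let
$h=-1$ elsewhere. The points of the cut are wide. Every other sample point is
at distance less than $1$ from a sign change, and so is narrow.
\hfill$\square$\medskip

Suppose first that $r$ is bounded in terms of $d$. The lower bound in
(\ref{vc}) is then trivial. For (\ref{growth}), divide the letters evenly
among the words and write each letter $\ell$ times in succession. The cuts
select $\Omega_d(n^d)$ sets, as required. From now on we may assume that $r$
is large in terms of $d$, and in particular that $r\ge d$.

Let $b$ be the largest positive integer for which
\[
\beta=(d-1)(b-1)+1\quad\text{satisfies}\quad M:=\beta^d\le\max\{1,u/d\},
\]
and let $a=\max\{1,\lfloor\sqrt{r/(du)}\rfloor\}$. Put
\begin{equation}\label{tj}
t_1=\dots=t_{2K}=a\,b^{d-1},\qquad t_d=b^{d-1}\ \text{ if $d$ is odd}.
\end{equation}
Since $b^d\asymp_du$ and $a^2\asymp_dr/u$, we have
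$T=t_1\cdots t_d\asymp_d\Phi$.

We now turn any $(t_1,\dots,t_d)$-system on $[n]$ into words. Identify a
maximal chain with the permutation of $[n]$ whose prefixes are its members.
Index the $j$th list by the pairs $(p,\mu)$, where $p\in[a]$ and
$\mu:[d]\setminus\{j\}\to\{0,\dots,b-1\}$. For the last list when $d$ is odd,
only $p=1$ is used. The idea of joining a reversed chain to another chain is
taken from \citet{L}, whose problem on words containing all subsets is closely
related to the case $K=1$, $r=\ell$.

\medskip\noindent\textbf{Procedure W}:
{\em
\begin{enumerate}
\item For each $j$ and $p$, concatenate $M$ permutations, numbered
$z=0,\dots,M-1$, into a word $R_{j,p}$. To choose permutation number $z$,
write $z=\sum_{k=1}^dz(k)\beta^{k-1}$ in base $\beta$. If the digits $z(k)$,
$k\ne j$, are all less than $b$, they form a function $\mu$, and we use the
chain $(p,\mu)$ of the $j$th list. Otherwise we use any permutation.
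\item Let $P_1$ contain each letter $s-M$ times, and let $P_2,\dots,P_K$ be
empty. For $k\in[K]$, let $W_k$ be the concatenation over all
$(p,p')\in[a]^2$ of the blocks
\[
\overleftarrow{R_{2k-1,p}}\;P_k\;R_{2k,p'},
\]
where the arrow denotes reversal. If $d$ is odd, let $W_0=R_{d,1}$.
\item Append letters to $W_1$ until each letter occurs $\ell$ times in total.
\end{enumerate}}

\begin{claim}\label{words}
Procedure W is well defined, and every set generated by the system is selected
by a cut.
\end{claim}

\noindent\emph{Proof}:
We have $M\le u\le s$. Before the last step each letter occurs at most
$a^2(dM+s-M)$ times. If $a=1$, this is at most $r+s-1=\ell$, because
$dM\le\max\{d,u\}\le r$. If $a>1$, then $u=s$ and the count is at most
$a^2ds\le r\le\ell$. So the procedure is well defined.

Let $A=A_1\cup\dots\cup A_d$, where $A_j$ lies in the chain $(p_j,\mu_j)$ of
the $j$th list. Supply the missing digit of each $\mu_j$ by setting
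\[
\mu_j(j)=\beta-1-\sum_{k\ne j}\mu_k(j)\in\{0,\dots,\beta-1\},
\]
and put $z_j=\sum_k\mu_j(k)\beta^{k-1}$. In each position the digits of
$z_1,\dots,z_d$ sum to $\beta-1$. Hence $z_1+\dots+z_d=M-1$.

Take the prefix of $R_{j,p_j}$ that consists of $z_j$ whole permutations
followed by the first $|A_j|$ letters of permutation number $z_j$. These last
letters are exactly the elements of $A_j$. For each $k$, the reversed prefix
for $j=2k-1$, the word $P_k$ and the prefix for $j=2k$ form a contiguous
subword of $W_k$. So we obtain a cut, in which the letter $i$ occurs
\[
(s-M)+(M-1)+|\{j:i\in A_j\}|
\]
times. This number is at least $s$ exactly when $i\in A$.
\hfill$\square$\medskip

By Claims \ref{embed} and \ref{words}, $\Gamma(n)$ is at least the number of
sets generated by any system on $[n]$ with the parameters (\ref{tj}). Under
the hypothesis of the theorem, and for large $r$, we have $T\ge2$ and
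\begin{equation}\label{balanced}
t_j\ge T^{1/(4d)}\quad\text{for all }j.
\end{equation}
Indeed, for even $d$ all the $t_j$ are equal. For odd $d$ we have
$t_j\ge b^{d-1}=\Omega_d(u^{2/3})=\Omega_d(r^{1/3})$, while $T=O_d(r^{d-1})$.

We prove the lower bound in (\ref{growth}), which is trivial for bounded $n$.
If $T>2^n$, start from the empty ground set with one chain in each list.
Procedure D then generates all subsets of a set of size
$\min\{n,\sum_j\lfloor\log t_j\rfloor\}\ge n-d$, so $\Gamma(n)\ge2^{n-d}$. If
$T\le2^n$, take expectations in Claim \ref{random} and use
$\lambda/(\lambda+2)\ge\frac13\min\{1,\lambda\}$ to get
\[
\Gamma(n)\ge\frac13\sum_{|i-n/2|\le\eta n}
\min\left\{\binom ni,\ c\,T\,n^{d-1}\right\}.
\]
The summand is non-increasing in $|i-n/2|$. So this sum is at least a fraction
$\Omega_d(1)$ of the sum over all $i$, and (\ref{growth}) follows.

Finally, let $t=\min_jt_j$. By Theorem \ref{th3}, some $(t,\dots,t)$-system
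generates all subsets of a set of size
$d\log t+(d-\frac12)\log\log t-O_d(1)$. Procedure D adds
$\sum_j\lfloor\log(t_j/t)\rfloor$ elements without exceeding (\ref{tj}). Hence
\[
V\ge\log T+(d-\tfrac12)\log\log t-O_d(1).
\]
By (\ref{balanced}) we have $\log t\asymp_d\log r$, and (\ref{vc}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We begin with (b). The upper bounds were proved above. For the lower bound we
may assume that $r$ is large. Apply Theorem \ref{th3}, with $d-1$ in place of
$d$, to the first $d-1$ lists in (\ref{tj}), whose common length is at least
$T^{1/d}$. Start the last list with one maximal chain and apply Procedure D to
it $\lfloor\log t_d\rfloor$ times. Claims \ref{embed} and \ref{words} give
$V\ge\log T+(d-\frac32)\log\log(2r)-O_d(1)$.

Now let $r=\ell$, so that $s=1$ and $\Phi=\ell^K$. Take $n=V$ shattered
samples, and count the dichotomies of size $\lfloor n/2\rfloor$ as in the
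second case of Claim \ref{layer}. Those with $2k+k'\le2K$ number
$O_d(\ell^Kn^{2K-1})$. Otherwise $k=K$ and there is one boundary component,
say the left one. The set of samples that meet it ranges over a chain.

If this set has at least three elements, the dichotomy contains three fixed
indices. That accounts for at most $1/8$ of the sets of size
$\lfloor n/2\rfloor$. If it has at most two elements, there are at most three
possibilities for it. For each of them, add its indicator vector to the count
vector of the first inner component and apply Claim \ref{chains} with $m=K$.
This again gives $O_d(\ell^Kn^{2K-1})$ dichotomies. The right boundary is
symmetric, so
\[
\tfrac34\binom n{\lfloor n/2\rfloor}=O_d(\ell^Kn^{2K-1}).
\]
Hence $V\le\log\Phi+(2K-\frac12)\log\log(2\ell)+O_d(1)$, which completes (b).

We turn to (a). Claim \ref{layer} gives $V\le\log\Phi+O(d\log(2+V/d))$. Since
$\log\Phi\le d\log r$, it follows that $V=O(d\log(2r))$, and then that
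\[
V\le\log\Phi+O(d\log\log(4r)).
\]
As $\log\Phi\ge(d/3)\log r$, this gives both upper estimates.

For the lower estimates, fix $r$ and $\ell$. Let $V_k$ be the largest size of
an alphabet for which there are $k$ words, with no word $W_0$, whose cuts
select all subsets. Claim \ref{embed} gives $V\ge V_K$. Using disjoint
alphabets gives $V_K\ge\lfloor K/k\rfloor V_k$. Clearly $V_1\ge1$, and the
construction above with $d=2k$ shows that
\[
V_k\ge k\log r+(k-1)\log u-O_k(1).
\]
Taking $k=1$ yields $V\ge K\max\{1,\log r-O(1)\}=\Omega(d\log(2r))$.

Now fix any $k\ge2$ and let $r\to\infty$. Since $\log\Phi\le K\log(ru)$, the
same inequalities give $V/\log\Phi\ge(1-1/k)^2-o(1)$ uniformly over
$K\ge k^2$. For the finitely many values of $d$ with $K<k^2$, Theorem
\ref{th1} and part (b) give $V/\log\Phi\to1$. As $k$ is arbitrary, this proves
the theorem.
\end{proof}

\end{document}
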